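# Non-existence of optimal controls in the energy space for planar shear-thickening flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study velocity tracking for unsteady planar flow that starts from rest and has the stress $(1+|D|^2)^{(p-2)/2}D$, $p>2$. The force is penalized in a Sobolev norm of spatial order $-s$. For $0\le s<1$ optimal controls exist, and the usual second-order condition is sufficient at stationary points with bounded state and adjoint strain rates. We show that both statements fail in the energy space $s=1$, for every smooth bounded domain, time horizon and regularization parameter. In this space, desired states that are small in $L^q$ have a unique optimal control if $q>4$, whereas for each $q<4$ there are arbitrarily small ones that have none. For $s>1$ every solenoidal field can be tracked arbitrarily well at arbitrarily small cost.

**Key words.** Optimal control, shear-thickening fluids, energy regularization, non-existence, microstructure, second-order conditions.

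**Mathematics Subject Classification:** Primary 49J20, Secondary 49J45, 49K20, 76A05, 76D55

## 1 Introduction

We ask how weak the control norm may be in the velocity tracking problem for an unsteady shear-thickening fluid. Let $\Omega\subset\mathbb R^2$ be a bounded domain with smooth boundary and $Q:=\Omega\times(0,T)$. The problem is to minimize

$$J_s(f)=\frac12\int_Q|u-u_d|^2\,dx\,dt+\frac\gamma2\|f\|_{X_s}^2,\tag{1.1}$$

where the velocity $u$ is determined by the force $f$ through

$$\begin{aligned}u_t-\operatorname{div}\sigma(\mathrm Du)+(u\cdot\nabla)u+\nabla\pi&=f,\quad \operatorname{div}u=0&&\text{in }Q,\\ u&=0&&\text{on }\partial\Omega\times(0,T),\\ u(0)&=0&&\text{in }\Omega.\end{aligned}\tag{1.2}$$

Here $u_d\in L^2(Q)$, $\gamma>0$, and $\mathrm Du$ is the symmetric part of $\nabla u$. Throughout,

$$\sigma(D)=(1+|D|^2)^{\frac{p-2}2}D,\qquad p>2.\tag{1.3}$$

The space $X_s=L^2(0,T;V^{-s})$, $s\ge 0$, is defined in Section 2. The value $s=0$ gives the usual $L^2$ cost. The value $s=1$ gives the *energy space* $L^2(0,T;V')$, in which (1.2) is still well posed.

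For a class of laws containing (1.3), Wachsmuth and Roubíček [15] proved that optimal controls exist in $L^2(Q)$. For $p<4$ and smoother controls they derived first-order conditions and, if $u_d\in L^q(Q)$ with $q>4$, second-order sufficient conditions. Arada [1] later obtained necessary conditions by approximation. Regularization in the energy space was analyzed for the heat equation by Langer, Steinbach, Tröltzsch and Yang [7], who found that it produces more localized controls. For the Navier–Stokes equations it causes no existence problem, because the viscous term is linear; see [4].

We show that the energy space is exactly where the existence and sufficiency theorems of [15] stop. Both extend to $s<1$, the second one at points with bounded state and adjoint strain rates. For $s=1$ and arbitrary $\Omega,T,\gamma$ and $p>2$ we prove the following.

* If $q>4$ and $u_d$ is small in $L^q(Q)$, there is a unique optimal control.
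* If $q<4$, there are bounded, compactly supported $u_d$, arbitrarily small in $L^q(Q)$, for which no optimal control exists.
* There is a smooth $u_d$ with a smooth stationary point that has a coercive second derivative and is not a local minimizer.

Non-existence caused by oscillations is classical for non-convex integrands [3] and for controls in the coefficients [11]. In our problem the cost is a convex quadratic function of $(u,f)$, the stress is strongly monotone, and the control is an unconstrained source term. We know of no earlier example of this kind.

The hidden non-convexity appears when the cost is written as the integral of $|\tau-\sigma(\mathrm Du)|^2$, where $\tau$ is the total stress. Lower semicontinuity of such strain–stress functionals has been studied by Lienstromberg, Schiffer and Schubert [8] for steady flow and by Schiffer and Xylander [12] for unsteady flow. Its failure alone does not exclude minimizers, so we compute the infimum exactly. For the lower bound we add a multiple of $\tau:\mathrm Du$ to the integrand, as in the translation method that comes from compensated compactness [13]. Our multiplier has to vary in space and time. The resulting pressure terms are handled by a variant of Wolf's local pressure decomposition [16].

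Section 2 contains the existence result for $s<1$ and two comparison lemmas. Section 3 treats the energy space and ends with the main result, Theorem 3.7. The second-order counterexample is Theorem 4.3 in Section 4. Section 5 covers $s>1$ and lists what remains open.

## 2 Notation and preliminary results

Let $\mathbb S$ be the two-dimensional Euclidean space of symmetric trace-free $2\times2$ matrices. Let $H$, $V$ and $V_p$ be the closures of the solenoidal test functions in $L^2$, $H^1$ and $W^{1,p}$. We use the norm $\|\mathrm Dv\|_{L^2}$ on $V$. If $A$ is the associated Stokes operator, then $V^s$ is the domain of $A^{s/2}$ and $V^{-s}$ is its dual. The Leray projection is denoted by $P$. We write $\|\cdot\|$ for the norm of $L^2(Q)$ and $\|\cdot\|_r$ for that of $L^r(\Omega)$. Integrals without a domain are taken over $Q$.

Put $R(D,\xi):=\sigma(D+\xi)-\sigma(D)-\sigma'(D)\xi$. We will use the elementary inequalities

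$$(\sigma(D+\xi)-\sigma(D)):\xi\ge\max\{|\xi|^2,c|\xi|^p\},\qquad |R(D,\xi)|\le C(|\xi|^2+|\xi|^p),\tag{2.4}$$

the second of which is uniform for $D$ in bounded sets.

### 2.1 The state equation

For $f\in X_1$, problem (1.2) has a unique weak solution $u=S(f)\in L^p(0,T;V_p)\cap C([0,T];H)$ with $u_t\in L^{p'}(0,T;V_p')$; see [6, 9, 10]. It satisfies the energy equality, and hence

$$\sup_t\|u(t)\|_2^2+\int|\mathrm Du|^2+|\mathrm Du|^p\le C\|f\|_{X_1}^2.\tag{2.5}$$

**Proposition 2.1** *If $0\le s<1$, then $J_s$ attains its minimum on $X_s$ for every $u_d\in L^2(Q)$.*

*Proof.* We adapt the argument of [15]. Let $f_n\rightharpoonup f$ in $X_s$ be a minimizing sequence with states $u_n$. The embedding $V\subset V^s$ is compact. By (2.5) and the Aubin–Lions lemma we may assume that $u_n\to u$ in $L^2(0,T;V^s)$, $u_n(T)\rightharpoonup u(T)$ in $H$, and $\sigma(\mathrm Du_n)\rightharpoonup\bar\sigma$ in $L^{p'}(Q)$. Then $u$ solves (1.2) with $\bar\sigma$ in place of $\sigma(\mathrm Du)$, and $\langle f_n,u_n\rangle\to\langle f,u\rangle$. The energy equalities for $u_n$ and $u$ give $\limsup\int\sigma(\mathrm Du_n):\mathrm Du_n\le\int\bar\sigma:\mathrm Du$. Minty's argument yields $u=S(f)$, so $f$ is optimal. $\square$

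For $s=1$ it is convenient to use the stress as a variable. Every $f\in X_1$ has the form $\operatorname{div}E$ with $E\in L^2(Q;\mathbb S)$. Its norm is the least possible value of $\|E\|$, which is attained exactly when $E=\mathrm Dw$ with $w\in L^2(0,T;V)$.

We call $(u,\tau)$ *admissible* if $u=S(\operatorname{div}E)$ and $\tau=\sigma(\mathrm Du)+E$ for some $E\in L^2(Q;\mathbb S)$. Then $u_t+\operatorname{div}(u\otimes u)=\operatorname{div}\tau$. Such equations are always understood with solenoidal test functions. Minimizing $J_1$ is equivalent to minimizing

$$I(u,\tau):=\frac12\|u-u_d\|^2+\gamma\int W(\mathrm Du,\tau),\qquad W(D,\tau):=\frac12|\tau-\sigma(D)|^2,\tag{2.6}$$

over all admissible pairs.

### 2.2 Comparison of two flows

**Lemma 2.2** *Let $(\bar u,\bar\tau)$ be admissible with $\mathrm D\bar u\in L^\infty(Q)$. Let $Z\in L^\infty(Q;\mathbb S)$ and $w\in L^2(0,T;V)\cap H^1(0,T;V')$ satisfy $\mathrm Dw\in L^\infty(Q)$, $w(T)=0$ and*

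$$u_d=\bar u+\gamma\big(w_t+2(\mathrm Dw)\bar u-\operatorname{div}Z\big)\quad\text{in }X_1.\tag{2.7}$$

*For an admissible pair $(u,\tau)$ put $v=u-\bar u$, $\eta=\tau-\bar\tau$ and $N=u\otimes u-\bar u\otimes\bar u$. Then*

$$\frac12\|u-u_d\|^2-\frac12\|\bar u-u_d\|^2=\frac12\|v\|^2+\gamma\int v\otimes v:\mathrm Dw-Z:\mathrm Dv-\mathrm Dw:\eta.\tag{2.8}$$

*If $\lambda=\lambda_0+\zeta$, where $\lambda_0\ge0$ is constant and $\zeta$ is Lipschitz on $Q$, then*

$$-\int\lambda\,\eta:\mathrm Dv\ge\int\lambda\,v\otimes v:\mathrm D\bar u+\mathcal E,\tag{2.9}$$

*where*

$$\mathcal E:=\int\tfrac12|v|^2u\cdot\nabla\zeta+(v\cdot\bar u)\,v\cdot\nabla\zeta-\zeta(\eta-N):\mathrm Dv .$$

*Proof.* We have $v_t=\operatorname{div}(\eta-N)$ and $v(0)=0$. Testing with $w$ gives

$$\int\eta:\mathrm Dw=\langle w_t,v\rangle+\int2(\mathrm Dw)\bar u\cdot v+v\otimes v:\mathrm Dw.$$

Together with (2.7), tested with $v$, this proves (2.8). Testing the equation for $v$ with $v$ gives $\int(\eta-N):\mathrm Dv=-\frac12\|v(T)\|_2^2\le0$. Finally, $N:\mathrm Dv=(u\cdot\nabla)v\cdot v+(v\cdot\nabla)v\cdot\bar u$, so integration by parts yields

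$$-\int\lambda N:\mathrm Dv=\int\lambda\,v\otimes v:\mathrm D\bar u+\tfrac12|v|^2u\cdot\nabla\zeta+(v\cdot\bar u)\,v\cdot\nabla\zeta .$$

These two facts imply (2.9). $\square$

The next lemma bounds the last term of $\mathcal E$ without using any derivative of $v$.

**Lemma 2.3** *Let $\Omega'\Subset\Omega$, and let $\zeta$ be Lipschitz with compact support in $\Omega'\times(0,T)$. Suppose that $v\in L^p(0,T;V_p)$ satisfies $v_t=\operatorname{div}F$, where $F=F_1+F_2$ with symmetric $F_1\in L^2(Q)$ and $F_2\in L^{p'}(Q)$. Then, with $C=C(\Omega',\Omega,p)$,*

$$\Big|\int\zeta F:\mathrm Dv\Big|\le C\|\zeta\|_{W^{1,\infty}(Q)}\int_0^T\|v\|_2^2+\|F_1\|_2\|v\|_2+\|F_2\|_{p'}\|v\|_p\,dt.$$

*Proof.* Take $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ on $\Omega'$. Let $\mathcal R=(1-\Delta)^{-1}$ on $\mathbb R^2$ and $\nabla^\perp=(-\partial_2,\partial_1)$. Since $\nabla^\perp\operatorname{curl}=\Delta-\nabla\operatorname{div}$, every vector-valued distribution $y$ on $\Omega$ satisfies

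$$-\nabla^\perp\mathcal R(\chi\operatorname{curl}y)=\chi y+\nabla\mathcal R(\chi\operatorname{div}y)+\mathcal Ky,$$

where $\mathcal Ky:=-\mathcal R(\chi y)+\nabla\mathcal R(\nabla\chi\cdot y)+\nabla^\perp\mathcal R(\nabla^\perp\chi\cdot y)$. For $1<r<\infty$ the operator $\mathcal K$ is bounded from $L^r$ to $W^{1,r}$ and from $W^{-1,r}$ to $L^r$.

Apply the identity to $v$ and to $\operatorname{div}F$, and use $\operatorname{curl}v_t=\operatorname{curl}\operatorname{div}F$. It follows that $z:=\chi v+\mathcal Kv$ is solenoidal and that

$$z_t=\chi\operatorname{div}F+\nabla\pi_0+\mathcal K\operatorname{div}F,\qquad\pi_0:=\mathcal R(\chi\operatorname{div}\operatorname{div}F),$$

now with arbitrary test functions. Since $z\in L^p(0,T;W^{1,p})$ and $z_t\in L^{p'}(0,T;W^{-1,p'})$, we may test with $\zeta z$. This gives

$$\int\zeta F:\mathrm Dv=\int\tfrac12\zeta_t|z|^2-\zeta F:\nabla\mathcal Kv-F:(z\otimes\nabla\zeta)-\pi_0\,z\cdot\nabla\zeta+\zeta z\cdot\mathcal K\operatorname{div}F.$$

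The maps $v\mapsto z,\nabla\mathcal Kv$ and $F\mapsto\pi_0,\mathcal K\operatorname{div}F$ are bounded on every $L^r$, $1<r<\infty$. Split $F$ and apply Hölder's inequality. $\square$

## 3 Optimal controls in the energy space

### 3.1 Small desired states

**Proposition 3.1** *For every $q\in(4,\infty)$ there is $\delta>0$ such that $J_1$ has exactly one minimizer whenever $\|u_d\|_{L^q(Q)}<\delta$.*

*Proof.* Let $\mathcal Y=W^{1,q}(0,T;L^q)\cap L^q(0,T;W^{2,q}\cap V)$. As $q>4$, this space embeds into $C([0,T];C^1(\bar\Omega))$. On pairs $(u,w)\in\mathcal Y^2$ with $u(0)=w(T)=0$ consider

$$(u,w)\mapsto\Big(P\big[u_t+(u\cdot\nabla)u-\operatorname{div}(\sigma(\mathrm Du)+\mathrm Dw)\big],\ u+\gamma P\big[w_t+2(\mathrm Dw)u+\operatorname{div}(\sigma'(\mathrm Du)\mathrm Dw)\big]\Big).$$

This is a $C^1$ map into $(PL^q(Q))^2$. Its derivative at zero is

$$(u,w)\mapsto\big(u_t+Au+Aw,\ u+\gamma(w_t-Aw)\big).$$

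Without the compact term $u$ in the second component, this operator is triangular. It is then invertible by maximal $L^q$-regularity of the Stokes system [5]. Hence the derivative is Fredholm of index zero. For an element of its kernel, testing the two components with $w$ and $u$ gives $\|u\|^2+\gamma\|\mathrm Dw\|^2=0$, so the derivative is invertible.

For small $u_d$ we therefore find a small pair $(\bar u,w)$ with image $(0,Pu_d)$. Lemma 2.2 applies with $\bar\tau=\sigma(\mathrm D\bar u)+\mathrm Dw$, $Z=-\sigma'(\mathrm D\bar u)\mathrm Dw$ and $\lambda=1$. Writing $\hat\sigma=\sigma(\mathrm Du)-\sigma(\mathrm D\bar u)$, we obtain

$$\begin{aligned}I(u,\tau)-I(\bar u,\bar\tau)\ge{}&\tfrac12\|v\|^2+\gamma\int v\otimes v:(\mathrm Dw+\mathrm D\bar u)\\&+\gamma\int\tfrac12|\eta-\hat\sigma+\mathrm Dv|^2+\hat\sigma:\mathrm Dv-\tfrac12|\mathrm Dv|^2-\mathrm Dw:R(\mathrm D\bar u,\mathrm Dv).\end{aligned}$$

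If $\delta$ is small, the last integrand is non-negative by (2.4), and the first line on the right is at least $\frac14\|v\|^2$. Thus $\bar u$ is the only optimal state, and it determines the control. $\square$

### 3.2 The loss of convexity

For real arguments we write $\sigma(y)=(1+y^2)^{(p-2)/2}y$ and $W(y,b)=\frac12(b-\sigma(y))^2$. On $(0,\infty)$ we have $\sigma''>0$, and $\sigma+\sigma'^2/\sigma''$ tends to infinity at both ends. Let $a_c$ be a minimizer of this function and $b_c$ its minimum value. Then

$$(b_c-\sigma)\sigma''=\sigma'^2,\qquad(b_c-\sigma)\sigma'''=3\sigma'\sigma''\qquad\text{at }a_c.\tag{3.10}$$

Equivalently, $\partial_y^2W=\partial_y^3W=0$ at $(a_c,b_c)$. Define

$$\lambda_c:=\sigma'(a_c),\qquad\omega(a,b):=b-\sigma(a)+\lambda_ca,\qquad\omega_c:=\omega(a_c,b_c)>0,$$

$$\psi_\omega(y):=(\lambda_cy-\omega)\sigma(y)-\tfrac12\lambda_c^2y^2.$$

**Lemma 3.2** *The function $\psi_{\omega_c}''$ is positive on $\mathbb R\setminus\{a_c\}$. At $a_c$ we have $\psi_{\omega_c}''=\psi_{\omega_c}'''=0$ and*

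$$\psi_{\omega_c}^{(4)}(a_c)=\partial_y^4W(a_c,b_c)-3\sigma''(a_c)^2>0.\tag{3.11}$$

*If $|\omega|<\omega_c$, then $\psi_\omega''>0$ on $\mathbb R$.*

*Proof.* Write $\psi=\psi_{\omega_c}$. The equalities follow by differentiation from (3.10). A further computation gives

$$\psi'''(y)=(p-2)(1+y^2)^{\frac{p-8}2}\big(\lambda_cP_1(y)-\omega_cP_2(y)\big),$$

$$P_1=12y+(9p-12)y^3+p(p-1)y^5,\qquad P_2=3+6(p-3)y^2+(p-1)(p-3)y^4.$$

At a positive zero of $\psi'''$ we have $P_2>0$, and $\psi^{(4)}$ has the sign of $P_1'P_2-P_1P_2'$. For $p\le3$ this is positive because $P_1'>0\ge P_2'$. For $p>3$ it is positive because it equals

$$36+(9p+108)y^2+\big(15p(p-1)+18(p-2)(p-3)\big)y^4+(p-1)(p-3)(9p+12)y^6+p(p-1)^2(p-3)y^8 .$$

So $\psi'''$ crosses zero upwards at each of its positive zeros. Hence $a_c$ is the only one, (3.11) holds, and $\psi''>0$ on $[0,\infty)\setminus\{a_c\}$. For $y>0$ we also have $\psi''(-y)=\psi''(y)+2\omega_c\sigma''(y)>0$. Finally, if $|\omega|<\omega_c$, then $\psi_\omega''(y)$ is a strict convex combination of $\psi''(y)$ and $\psi''(-y)$. $\square$

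**Lemma 3.3** *Near $(a_c,b_c)$ there are representations*

$$W(y,b)=\Lambda_b(y)+\alpha(y,b)\Pi_b(y)^2,\qquad\sigma(y)=\tilde\lambda(b)y+k(b)+\beta(y,b)\Pi_b(y),\tag{3.12}$$

*where $\Lambda_b$ is affine, $\Pi_b(y)=(y-m(b))^2-\rho(b)$, and all functions are analytic. We have $m(b_c)=a_c$, $\rho(b_c)=0$ and $\tilde\lambda(b_c)=\lambda_c$. The values $\alpha_c,\beta_c$ of $\alpha,\beta$ at $(a_c,b_c)$ satisfy*

$$\beta_c=\tfrac12\sigma''(a_c),\qquad12(2\alpha_c-\beta_c^2)=\psi^{(4)}_{\omega_c}(a_c)>0,\qquad\rho'(b_c)=\frac{\beta_c}{2\alpha_c}>0.\tag{3.13}$$

*Proof.* Treat $m$ and $\rho$ first as parameters near $a_c$ and $0$. Weierstrass division of $W(\cdot,b)$ by $((y-m)^2-\rho)^2$ leaves a remainder $\sum_{j\le3}r_j(y-m)^j$. With $W_j=\partial_y^jW(m,b)/j!$,

$$r_2=W_2+2\rho W_4+O(\rho^2),\qquad r_3=W_3+O(\rho).$$

At $(m,\rho,b)=(a_c,0,b_c)$ we have $r_2=r_3=\partial_mr_2=0$, $\partial_\rho r_2=2W_4$, $\partial_mr_3=4W_4$ and $\partial_br_2=-\frac12\sigma''(a_c)$. Moreover $W_4>0$ there by (3.11). The implicit function theorem provides $m(b)$ and $\rho(b)$ with $r_2=r_3=0$, and $\alpha_c=W_4$. Division of $\sigma$ by $\Pi_b$ gives the second representation. These formulas and (3.11) imply (3.13). $\square$

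The odd function $\lambda_ca-\sigma(a)$ increases on $[0,a_c]$ and decreases afterwards. Fix $a_*>a_c$ at which it is still positive. Then

$$|\omega(a,b)|<\omega_c\quad\text{on }\big([-a_*,a_*]\times[-b_c/2,b_c]\big)\setminus\{(a_c,b_c)\}.\tag{3.14}$$

For $b_*\in(b_c,2b_c]$ close to $b_c$ set

$$\mathcal B:=[-a_*,a_*]\times[-b_c/2,b_*],\qquad\mathcal N:=\{(a,b)\in\mathcal B:\ b>b_c,\ \Pi_b(a)<0\}.$$

On $\mathcal B$ we define the relaxed integrand and the multiplier by

$$\overline W(a,b):=\begin{cases}\Lambda_b(a)&\text{on }\mathcal N,\\W(a,b)&\text{elsewhere,}\end{cases}\qquad\lambda(b):=\tilde\lambda(\max\{b,b_c\}).$$

By (3.12), $\overline W\in C^{1,1}(\mathcal B)$ and $\overline W<W$ on $\mathcal N$. The function $\lambda$ is Lipschitz and close to $\lambda_c$.

Let $M,M'$ be an orthonormal basis of $\mathbb S$, and write $D_1=D:M$ and $D_2=D:M'$. For $(a,b)\in\mathcal B$ and $D,\tau\in\mathbb S$ put $\eta=\tau-bM$ and

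$$G:=W(D,\tau)-\overline W-\overline W_a\,(D_1-a)-\overline W_b\,M:\eta+\lambda\,(D-aM):\eta.\tag{3.15}$$

Here $\overline W$, its partial derivatives and $\lambda$ are evaluated at $(a,b)$. The following pointwise inequality is the main step.

**Lemma 3.4** *If $b_*$ is close enough to $b_c$, there are $K\ge\max\{1,a_*\}$ and $c>0$ such that, uniformly in $(a,b)\in\mathcal B$,*

$$G\ge c\,(|\eta|^2+D_2^2)\quad\text{if }|D|\le K,\qquad G\ge c\,(|\eta|^{p'}+|D|^p)\quad\text{if }|D|>K.$$

*Proof. Step 1: reduction to one variable.* Put $\omega=\overline W_b+\lambda a$ and

$$\kappa(D):=\sigma(D)-\lambda D-(b-\omega)M,\qquad e(D):=W(D,bM)-\overline W-\overline W_a(D_1-a).$$

Completing the square in $\eta$ gives $G=g(D)+\frac12|\eta-\kappa(D)|^2$, where

$$g:=e-\tfrac12|\kappa|^2=\lambda\,\sigma(D):D-\tfrac12\lambda^2|D|^2-\omega\,\sigma(D):M+(\text{affine function of }D_1).\tag{3.16}$$

The coefficients are bounded on $\mathcal B$ and $p>2$. We can therefore fix $K$ such that $g\ge c|D|^p$ for $|D|>K$, and this remains true when $b_*$ is decreased. In that range $|\kappa|\le C|D|^{p-1}$, so $|\eta|^{p'}\le C(|\eta-\kappa|^2+|D|^p)\le CG$. This proves the second inequality.

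For the first one it suffices to show that

$$g(D)\ge c\,(|\kappa(D)|^2+D_2^2)\qquad\text{for }|D|\le K.\tag{3.17}$$

By (3.16), $g$ is affine in $D_1$ on each circle $|D|=r$. Hence

$$g(D)=\frac{r+D_1}{2r}\,g(rM)+\frac{r-D_1}{2r}\,g(-rM).\tag{3.18}$$

*Step 2: $(a,b)$ near $(a_c,b_c)$.* We first claim that

$$g(yM)\ge c\,|\kappa(yM)|^2\quad\text{for }(y,a,b)\text{ near }(a_c,a_c,b_c).\tag{3.19}$$

On $\mathcal N$ the function $b-\overline W_b$ is affine in $a$, and it equals $\sigma(a)$ at the two roots of $\Pi_b$. So it equals $\lambda a+k(b)$. It follows that $\kappa$ and $e$ do not change when $a$ is replaced by one of these roots. We may thus assume that $\Pi_b(a)\ge0$.

Let $Y=\sqrt\alpha\,\Pi_b$ and $\tilde\beta=\beta/\sqrt\alpha$, regarded as functions of $y$. Near the critical point $Y''\ge c$, and therefore

$$\begin{aligned}e(yM)&=(Y(y)-Y(a))^2+2Y(a)\big(Y(y)-Y(a)-Y'(a)(y-a)\big)\\&\ge(Y(y)-Y(a))^2+c\,Y(a)(y-a)^2.\end{aligned}$$

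The matrix $\kappa(yM)$ is $M$ times

$$\tilde\beta(y)(Y(y)-Y(a))+(\tilde\beta(y)-\tilde\beta(a))Y(a)+(\tilde\lambda(b)-\lambda(b))(y-a).$$

Since $\rho'(b_c)>0$, we have $|\tilde\lambda(b)-\lambda(b)|\le C(b_c-b)_+\le CY(a)$. Consequently

$$|\kappa(yM)|\le|\tilde\beta(y)|\,|Y(y)-Y(a)|+CY(a)|y-a|.$$

At the critical point $Y=0$, and $\tilde\beta^2<2$ by (3.13). Young's inequality now gives $\frac12|\kappa(yM)|^2\le(1-c)e(yM)$ in a neighborhood, which proves (3.19).

Fix $\delta\in(0,a_c/2)$ such that (3.19) holds for $|y-a_c|\le\delta$ and $(a,b)$ near $(a_c,b_c)$. For $(a,b)=(a_c,b_c)$, the function $g(yM)$ is $\psi_{\omega_c}$ minus its tangent at $a_c$. By Lemma 3.2 it is positive for $y\ne a_c$. By continuity there is an open neighborhood $U$ of $(a_c,b_c)$ on which, in addition to (3.19), $g(yM)\ge c$ for $|y|\le K$, $|y-a_c|\ge\delta$.

Let $(a,b)\in U$ and $r=|D|\le K$. If $r\le a_c/2$, then (3.18) gives $g(D)\ge c$. Otherwise we use $|D-rM|^2=2r(r-D_1)$ and the boundedness of $\kappa$ to get

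$$g(D)\ge c\big((r+D_1)|\kappa(rM)|^2+r-D_1\big)\ge c'\big(|\kappa(rM)|^2+|D-rM|^2\big).$$

As $\kappa$ is Lipschitz on $\{|D|\le K\}$, (3.17) follows in both cases.

*Step 3: the remaining $(a,b)$.* Decrease $b_*$ so that $\mathcal N\subset U$. For $(a,b)\in\mathcal B\setminus U$, the function $y\mapsto g(yM)$ and its derivative vanish at $y=a$. If $b\le b_c$, its second derivative is $\psi''_{\omega(a,b)}$, which is uniformly positive on $[-K,K]$ by (3.14) and Lemma 3.2. By continuity, the second derivative stays uniformly positive for all $(a,b)\in\mathcal B\setminus U$ if $b_*$ is close to $b_c$.

Thus $g(yM)\ge c(y-a)^2$, and (3.18) gives $g(D)\ge c|D-aM|^2$. Since $\kappa(aM)=0$, this implies (3.17). $\square$

### 3.3 Circular flows

Assume without loss of generality that $0\in\Omega$, and use polar coordinates. From now on

$$M=\tfrac1{\sqrt2}(e_r\otimes e_\theta+e_\theta\otimes e_r),\qquad M'=\tfrac1{\sqrt2}(e_r\otimes e_r-e_\theta\otimes e_\theta).$$

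Let $\varphi(r,t)$ be smooth, with compact support in $Q$ away from $r=0$. Put

$$\bar u=\frac1{\sqrt2}\Big(\varphi_r+\frac{2\varphi}r\Big)e_\theta,\qquad\bar a=L\varphi:=\frac12\Big(\varphi_{rr}+\frac{\varphi_r}r-\frac{4\varphi}{r^2}\Big),\qquad\bar b=\varphi_t,\qquad\bar\tau=\bar bM.\tag{3.20}$$

Then $\mathrm D\bar u=\bar aM$ and $\bar u_t=\operatorname{div}\bar\tau$, while $(\bar u\cdot\nabla)\bar u$ is a gradient. So $(\bar u,\bar\tau)$ is admissible. We call it the *circular flow with potential* $\varphi$.

**Lemma 3.5** *Let $0<a_1<a_2$. There are $\varphi_1,\varphi_2\in C_c^\infty((1,2)\times\mathbb R)$ such that, for every $b\in[b_c,2b_c]$, the function $\varphi=\varphi_1+b\varphi_2$ satisfies*

$$|L\varphi|<a_2,\qquad-b_c/2\le\varphi_t\le b,$$

*and $(L\varphi,\varphi_t)$ takes the value $(a_1,b)$.*

*Proof.* A non-zero $g_1\in C_c^\infty(1,2)$ has $Lg_1\not\equiv0$. After multiplication by a constant, $\max|Lg_1|=Lg_1(r_0)=a_1$ for some $r_0$. Let $\varphi_1=g_1(r)\chi(t)$, where $0\le\chi\le1$ is a cutoff that equals one on $[-1,1]$ and varies so slowly that $|\partial_t\varphi_1|\le b_c/2$.

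Choose $g_2\in C_c^\infty(1,2)$ with $0\le g_2\le1=g_2(r_0)$. Choose $j\in C_c^\infty(\mathbb R)$ with $j(0)=0$ and $-\frac14\le j'\le1=j'(0)$. Put $\varphi_2=\delta g_2(r)j(t/\delta)$. For small $\delta$ this function is supported where $\partial_t\varphi_1=0$, and $L\varphi_2=O(\delta)$. The bounds follow, and the required value is taken at $(r_0,0)$. $\square$

We place these profiles in $Q$ by the scaling

$$\varphi\mapsto\ell^2\varphi\big(r/\ell,(t-T/2)/\ell^2\big),\qquad0<\ell\ll1,\tag{3.21}$$

which preserves the range of $(L\varphi,\varphi_t)$.

**Lemma 3.6** *Let $(\bar u,\bar\tau)$ be a circular flow, and let $O\subset Q$ be an open, rotationally symmetric set on which $(\bar a,\bar b)\in\mathcal N$. There are circular flows $(u_n,\tau_n)$ that agree with $(\bar u,\bar\tau)$ outside $O$, converge to it uniformly, and satisfy*

$$\int_OW(\mathrm Du_n,\tau_n)\to\int_O\overline W(\bar a,\bar b).$$

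*On $O$, the strain rates $\mathrm Du_n$ are bounded by a constant independent of $O$ and $n$.*

*Proof.* Let $\Theta(r,t,z)$ be smooth, $1$-periodic in $z$, and compactly supported in $O$ with respect to $(r,t)$. The potentials $\varphi+2n^{-2}\Theta(r,t,nr)$ give flows that converge uniformly to $(\bar u,\bar\tau)$. Their strain rates are $(\bar a+\Theta_{zz}(r,t,nr)+O(1/n))M$. The integrals in question therefore tend to $\int_O\int_0^1W(\bar a+\Theta_{zz},\bar b)\,dz$.

On $O$, the number $\bar a$ lies between the two roots of $\Pi_{\bar b}$. We can thus let $\bar a+\Theta_{zz}$ approximate, boundedly and almost everywhere, a function that takes only these two values and has mean $\bar a$ in $z$. At the roots, $W(\cdot,\bar b)$ agrees with the affine function $\Lambda_{\bar b}$. A diagonal sequence has the stated properties. $\square$

### 3.4 Non-existence

**Theorem 3.7** *Let $\sigma$ be given by (1.3) with $p>2$, and let $\Omega$, $T$ and $\gamma$ be as in Section 1. For every $q\in[1,4)$ and $\delta>0$ there is a solenoidal $u_d\in L^\infty(Q)$, with compact support and $\|u_d\|_{L^q(Q)}<\delta$, such that $J_1$ does not attain its infimum on $L^2(0,T;V')$.*

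*Proof. Step 1: the desired state.* Apply Lemma 3.5 with $a_1=a_c$, $a_2=a_*$ and $b=b_c+\varepsilon<b_*$, and rescale by (3.21). We will choose first $\ell$ and then $\varepsilon>0$ small.

The resulting flow $(\bar u,\bar\tau)$ has $(\bar a,\bar b)\in\mathcal B$ everywhere. By (3.13), $(a_c,b_c+\varepsilon)\in\mathcal N$ for small $\varepsilon$. Hence $O:=\{(\bar a,\bar b)\in\mathcal N\}$ is open and non-empty. Below, $\overline W$, its derivatives and $\lambda$ are evaluated at $(\bar a,\bar b)$. Define

$$w:=-\sqrt2\,r\Big(\int_r^\infty\overline W_b\,\frac{dr'}{r'}\Big)e_\theta,\qquad Z:=\overline W_aM,\qquad u_d:=\bar u+\gamma(w_t-\operatorname{div}Z).\tag{3.22}$$

The fields $w$ and $Z$ are Lipschitz with compact support in $Q$, and $\mathrm Dw=\overline W_bM$. The field $(\mathrm Dw)\bar u$ is a function of $(r,t)$ times $e_r$, hence a gradient. So (2.7) holds.

The field $u_d$ is a function of $(r,t)$ times $e_\theta$, hence solenoidal. It is bounded by $C/\ell$, and its support has measure at most $C\ell^4$, uniformly in $\varepsilon$. Thus $\|u_d\|_{L^q(Q)}\le C\ell^{4/q-1}<\delta$ for small $\ell$.

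By Lemma 3.6,

$$\inf I\le\bar I:=\tfrac12\|\bar u-u_d\|^2+\gamma\int\overline W<I(\bar u,\bar\tau).\tag{3.23}$$

We will show that $I(u,\tau)>\bar I$ for every admissible pair. It suffices to consider pairs with $I(u,\tau)\le\bar I+1$.

Let $G$ be the expression (3.15) with $(a,b,D)=(\bar a,\bar b,\mathrm Du)$, and put $\Gamma(t)=\int_\Omega G\,dx\ge0$. Lemma 2.2 with $\lambda_0=\lambda_c$ and $\zeta=\lambda(\bar b)-\lambda_c$ gives

$$I(u,\tau)-\bar I\ge\frac12\|v\|^2+\gamma\int_0^T\Gamma\,dt+\gamma\int v\otimes v:(\mathrm Dw+\lambda\mathrm D\bar u)+\gamma\mathcal E.\tag{3.24}$$

*Step 2: the choice of $\ell$.* The matrix $\mathrm Dw+\lambda\mathrm D\bar u$ is a multiple of $M$. It is supported in $\{\ell<r<2\ell\}$ and bounded independently of $\ell$ and $\varepsilon$. Its product with $v\otimes v$ is therefore at most $C|v\cdot e_r||v|$ in modulus.

We have $\mathrm Du:M'=\mathrm Dv:M'=\sqrt2\,\partial_r(v\cdot e_r)$. Lemma 3.4 thus gives $\|\partial_r(v\cdot e_r)\|_2^2\le C\Gamma$. Extend $v$ by zero and integrate along rays. With $d=\operatorname{diam}\Omega$, the Cauchy–Schwarz inequality yields

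$$\int_{\ell<r<2\ell}|v\cdot e_r|^2\,dx\le2\ell^2\log(d/\ell)\,\|\partial_r(v\cdot e_r)\|_2^2\le C\ell^2\log(d/\ell)\,\Gamma.$$

Fix $\ell$ so small that the third term on the right of (3.24) is at most $\frac18\|v\|^2+\frac\gamma4\int_0^T\Gamma\,dt$ in modulus. From here on, constants may depend on $\ell$, but not on $\varepsilon$ or $(u,\tau)$.

*Step 3: the choice of $\varepsilon$.* The function $b_c+\varepsilon-\bar b$ is non-negative on $\mathbb R^2\times\mathbb R$ and has uniformly bounded second derivatives. Hence $|\nabla_{x,t}\bar b|^2\le C(b_c+\varepsilon-\bar b)$. Since $\zeta$ vanishes where $\bar b\le b_c$, it follows that

$$\|\zeta\|_{W^{1,\infty}(Q)}\le C\sqrt\varepsilon.$$

From $I(u,\tau)\le\bar I+1$ and (2.5) we get $\sup_t\|v\|_2\le C$. Lemma 3.4 gives $\|\mathrm Dv\|_p^p\le C(1+\Gamma)$. As $p>2$, the inequalities of Korn and Morrey imply $\|v\|_\infty^p\le C(1+\Gamma)$. Therefore

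$$\|v\|_\infty\|v\|_2^2+\|v\|_p^p\le C(1+\|v\|_\infty^p)\|v\|_2^2\le C(\|v\|_2^2+\Gamma).\tag{3.25}$$

Write $\eta-N=F_1+F_2$, where $F_2$ is the restriction of $\eta$ to $\{|\mathrm Du|>K\}$. By Lemma 3.4,

$$\|F_1\|_2\le C\Gamma^{1/2}+C(1+\|v\|_\infty)\|v\|_2,\qquad\|F_2\|_{p'}^{p'}\le C\Gamma.$$

The first two terms of $\mathcal E$ are bounded directly by (3.25). For the last one we use Lemma 2.3, Young's inequality and (3.25). Altogether,

$$|\mathcal E|\le C\sqrt\varepsilon\int_0^T\|v\|_2^2+\Gamma\,dt.$$

For small $\varepsilon$, inequality (3.24) now becomes

$$I(u,\tau)\ge\bar I+\frac14\|u-\bar u\|^2+\frac\gamma2\int G.\tag{3.26}$$

*Step 4: conclusion.* Suppose that $I(u,\tau)\le\bar I$. Then (3.26) forces $u=\bar u$ and $G=0$, and Lemma 3.4 gives $\tau=\bar\tau$. This contradicts the strict inequality in (3.23). So the infimum equals $\bar I$ and is not attained. $\square$

By (3.26), the states of every minimizing sequence converge to $\bar u$ in $L^2(Q)$. The optimal velocity is thus unique and smooth, but producing it exactly costs strictly more than approximating it by fine concentric shear layers.

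## 4 Second-order sufficient optimality conditions

Let $0\le s\le1$. We call $\bar f\in X_s$, with state $\bar u$, a *regular stationary point* if $\mathrm D\bar u\in L^\infty(Q)$ and there is a $w$ as in Lemma 2.2 with

$$Z=-\sigma'(\mathrm D\bar u)\mathrm Dw,\qquad\bar f=-A^sw.$$

Then (2.7) is the adjoint equation of [15] for the adjoint state $\gamma w$. For $h\in X_s$ let $z\in L^2(0,T;V)\cap H^1(0,T;V')$ solve

$$z_t-\operatorname{div}(\sigma'(\mathrm D\bar u)\mathrm Dz)+\operatorname{div}(\bar u\otimes z+z\otimes\bar u)=h,\qquad z(0)=0.\tag{4.27}$$

The second derivative of the Lagrangian in the direction $(z,h)$ is

$$\mathcal Q(h):=\|z\|^2+\gamma\|h\|_{X_s}^2+\gamma\int\big(2z\otimes z-\sigma''(\mathrm D\bar u)[\mathrm Dz,\mathrm Dz]\big):\mathrm Dw.$$

In the space $X_s$, the coercivity condition of [15] requires that, for some $c_0>0$,

$$\mathcal Q(h)\ge c_0\|h\|_{X_s}^2\qquad\text{for all }h\in X_s.\tag{4.28}$$

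### 4.1 Sufficiency for $s<1$

**Proposition 4.1** *Let $0\le s<1$, and let $\bar f$ be a regular stationary point satisfying (4.28). Then $J_s(f)\ge J_s(\bar f)+c\|f-\bar f\|_{X_s}^2$ for some $c>0$ and all $f$ near $\bar f$ in $X_s$.*

*Proof.* We argue by contradiction in the usual way, cf. [2]. Suppose that $f_n=\bar f+\varepsilon_nh_n$, where $\varepsilon_n\downarrow0$, $\|h_n\|_{X_s}=1$, $h_n\rightharpoonup h$, and $J_s(f_n)-J_s(\bar f)\le o(\varepsilon_n^2)$. Put $z_n=(S(f_n)-\bar u)/\varepsilon_n$. By (2.8) and stationarity,

$$\frac{2(J_s(f_n)-J_s(\bar f))}{\varepsilon_n^2}=\|z_n\|^2+\gamma+2\gamma\int\big(z_n\otimes z_n-\varepsilon_n^{-2}R(\mathrm D\bar u,\varepsilon_n\mathrm Dz_n)\big):\mathrm Dw.\tag{4.29}$$

Write $[y]_n=\int|\mathrm Dy|^2+\varepsilon_n^{p-2}|\mathrm Dy|^p$. The energy estimate for the difference of two states and (2.4) bound $\sup_t\|z_n\|_2$ and $[z_n]_n$. Hence $\partial_tz_n$ is bounded in $L^{p'}(0,T;V_p')$, and $(z_n)$ is precompact in $L^2(0,T;V^s)$.

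Let $z$ solve (4.27), and let $z^k$ be its projection onto the first $k$ eigenfunctions of $A$. Then $\nabla z^k$ is bounded, and $z^k$ solves (4.27) with a right-hand side $h^k$ that tends to $h$ in $X_1$. For fixed $k$, the field $\bar u+\varepsilon_nz^k$ is the state of a control $\bar f+\varepsilon_n(h^k+o(1))$, with $o(1)\to0$ in $X_1$. By precompactness, $\int_0^t\langle h_n-h,z_n-z^k\rangle\,dt'\to0$ uniformly in $t$. The same energy estimate and Gronwall's lemma therefore give

$$\limsup_n\,[z_n-z^k]_n\le C\|h-h^k\|_{X_1}^2,$$

with $C$ independent of $k$. Thus $\mathrm Dz_n\to\mathrm Dz$ in $L^2(Q)$ and $\varepsilon_n^{p-2}\int|\mathrm Dz_n|^p\to0$.

By (2.4) and Vitali's theorem, the right-hand side of (4.29) tends to $\mathcal Q(h)+\gamma(1-\|h\|_{X_s}^2)$. This is at least $\min\{c_0,\gamma\}>0$, a contradiction. $\square$

### 4.2 Failure in the energy space

For $\xi,\eta\in\mathbb S$ let

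$$\mathcal H_{a,b}(\xi,\eta):=|\eta-\sigma'(aM)\xi|^2-(b-\sigma(a))\,M:\sigma''(aM)[\xi,\xi]+2\lambda_c\,\xi:\eta.$$

This is the Hessian of $W(D,\tau)+\lambda_cD:\tau$ at $(aM,bM)$. It remains positive definite a little way into $\mathcal N$.

**Lemma 4.2** *There are $0<a_1<a_2\le a_*$ and $b_1\in(b_c,b_*)$ such that $(a_1,b_1)\in\mathcal N$ and $\mathcal H_{a,b}$ is uniformly positive definite on $[-a_2,a_2]\times[-b_c/2,b_1]$.*

*Proof.* Complete the square as in Step 1 of Lemma 3.4, with $W$ and $\lambda_c$ in place of $\overline W$ and $\lambda$. This shows that $\mathcal H_{a,b}$ is positive definite if the Hessian of the corresponding function $g$ at $aM$ is. That Hessian is diagonal, since $g$ is even in $D_2$.

Its second entry is uniformly positive for $b\le b_c$ by (3.17), and hence also for $b$ slightly above $b_c$. Its first entry is

$$\Delta(a,b):=\psi''_{\omega(a,b)}(a)=\psi''_{\omega_c}(a)-(\omega(a,b)-\omega_c)\sigma''(a).$$

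By (3.14), this is positive on $\mathcal B\cap\{b\le b_c\}$ except at $(a_c,b_c)$. Put $y=a-a_c$. Then $\omega-\omega_c=b-b_c-\beta_cy^2+O(|y|^3)$, so (3.13) gives

$$\tfrac14\Delta(a,b)=(3\alpha_c-\beta_c^2)y^2-\alpha_c\rho(b)+O\big(|y|^3+|y\rho(b)|+\rho(b)^2\big).$$

Since $2\alpha_c>\beta_c^2$, we can choose $\vartheta$ with $\alpha_c/(3\alpha_c-\beta_c^2)<\vartheta<1$. Put $a_1=a_c-\sqrt{\vartheta\rho(b_1)}$. For $b_1$ close to $b_c$ we have $(a_1,b_1)\in\mathcal N$, because $m(b_1)-a_c=O(\rho(b_1))$.

If $|a|\le a_1$ and $b_c\le b\le b_1$, then $y^2\ge\vartheta\rho(b)$ and $y\neq0$. The expansion gives $\Delta>0$ when $|y|$ is below a fixed threshold. For the other values of $y$, continuity gives $\Delta>0$ once $b_1$ is close to $b_c$. By compactness, positive definiteness extends to $|a|\le a_2$ for some $a_2>a_1$. $\square$

**Theorem 4.3** *Let $s=1$, let $\sigma$ be given by (1.3) with $p>2$, and let $\Omega$, $T$ and $\gamma$ be as in Section 1. There are $u_d\in C_c^\infty(Q)$ and a regular stationary point $\bar f$, with $\bar f,\bar u,w\in C_c^\infty(Q)$, such that (4.28) holds and every neighborhood of $\bar f$ in $X_1$ contains a control $f\in C_c^\infty(Q)$ with $J_1(f)<J_1(\bar f)$.*

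*Proof.* Apply Lemma 3.5 with the numbers $a_1,a_2$ and $b=b_1$ of Lemma 4.2, and rescale by (3.21). Define $w$, $Z$ and $u_d$ by (3.22) with $W$ in place of $\overline W$. These fields are smooth; near $r=0$ the field $w$ is a rigid rotation. Moreover

$$\mathrm Dw=\bar\tau-\sigma(\mathrm D\bar u),\qquad Z=-\sigma'(\mathrm D\bar u)\mathrm Dw.$$

Hence $\bar f=\operatorname{div}\mathrm Dw$ is a regular stationary point, and $J_1(\bar f)=I(\bar u,\bar\tau)$.

Let $h=\operatorname{div}E$ with $\|E\|=\|h\|_{X_1}$, and put $\eta=\sigma'(\mathrm D\bar u)\mathrm Dz+E$. Testing (4.27) with $z$ gives $-\int\eta:\mathrm Dz\ge\int z\otimes z:\mathrm D\bar u$. Therefore

$$\mathcal Q(h)\ge\gamma\int\mathcal H_{\bar a,\bar b}(\mathrm Dz,\eta)+2z\otimes z:(\mathrm Dw+\lambda_c\mathrm D\bar u).$$

The last matrix is bounded independently of $\ell$ and supported in $\{r<2\ell\}$. We also have $\int_{r<2\ell}|z|^2dx\le C\ell\|z\|_4^2\le C\ell\|\mathrm Dz\|_2^2$. For small $\ell$, Lemma 4.2 gives $\mathcal Q(h)\ge c(\|\mathrm Dz\|^2+\|\eta\|^2)\ge c_0\|E\|^2$, which is (4.28).

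Finally, the set $\{(\bar a,\bar b)\in\mathcal N\}$ is open and non-empty. Apply Lemma 3.6 on a non-empty, open, rotationally symmetric subset $O$ of arbitrarily small measure. The controls $f_n=\operatorname{div}(\tau_n-\sigma(\mathrm Du_n))$ belong to $C_c^\infty(Q)$ and satisfy $\|f_n-\bar f\|_{X_1}\le C|O|^{1/2}$ for large $n$. Furthermore,

$$\limsup_nJ_1(f_n)\le\lim_nI(u_n,\tau_n)=J_1(\bar f)-\gamma\int_O(W-\overline W)(\bar a,\bar b)<J_1(\bar f).\qquad\square$$

## 5 Concluding remarks

### 5.1 Norms weaker than the energy norm

For $s>1$ we consider $J_s$ on $X_1$, where the state is defined. In this range the regularization has no effect on the infimum.

**Proposition 5.1** *Let $s>1$ and $u_d\in L^2(Q)$. Then $\inf J_s=\frac12\|u_d-Pu_d\|^2$, even over controls in $C_c^\infty(Q)$. The infimum is attained only if $Pu_d=0$.*

*Proof.* States are solenoidal, which gives the lower bound. Equality for some $f$ requires $f=0$ and $Pu_d=S(0)=0$. It remains to approximate a given solenoidal $u\in C_c^\infty(Q)$ at arbitrarily small cost. Choose $\tau\in L^2(Q;\mathbb S)$ with $u_t+\operatorname{div}(u\otimes u)=\operatorname{div}\tau$.

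Take finitely many disjoint cubes $Q_j\subset Q$, cutoffs $\chi_j\in C_c^\infty(Q_j)$, unit vectors $\nu_j$ and smooth $1$-periodic functions $g_j$. Put

$$u_n=u+\sqrt2\,n^{-2}\sum_j\nabla^\perp\big(\chi_j\,g_j(n\nu_j\cdot x)\big).$$

The matrices $M_j=\sqrt2\operatorname{sym}(\nu_j^\perp\otimes\nu_j)$ are arbitrary unit elements of $\mathbb S$. The stresses $\sigma(\mathrm Du_n)$ are bounded. At each time they converge weakly in $L^2(\Omega)$ to a field $\tau'$, which equals $\int_0^1\sigma(\mathrm Du+\chi_jg_j''(z)M_j)\,dz$ on $Q_j$ and $\sigma(\mathrm Du)$ elsewhere.

Also $u_n\to u$ and $\partial_tu_n\to u_t$ uniformly. Since $V'\subset V^{-s}$ is compact, the controls $f_n\in C_c^\infty(Q)$ that produce $u_n$ tend to $\operatorname{div}(\tau-\tau')$ in $X_s$. So it suffices to show that the fields $\tau'$ are dense in $L^2(Q;\mathbb S)$.

Let $\chi_j\to1$, and let $g_j''$ approach a two-valued function of mean zero. The closure of the set of all $\tau'$ then contains the fields given on $Q_j$ by

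$$\vartheta_j\,\sigma(\mathrm Du+kM_j)+(1-\vartheta_j)\,\sigma\Big(\mathrm Du-\frac{\vartheta_jk}{1-\vartheta_j}M_j\Big).$$

Choose $\vartheta_j=c_jk^{1-p}$ with $c_j\ge0$ and let $k\to\infty$. As $p>2$, these fields converge uniformly to $\sigma(\mathrm Du)+c_jM_j$. The closure thus contains $\sigma(\mathrm Du)$ plus any step function on cubes, and such fields are dense. $\square$

### 5.2 Open cases

Proposition 3.1 and Theorem 3.7 show that $q=4$, the exponent in the hypothesis on $u_d$ in [15], is the threshold for small-data existence in the energy space. We have not decided the case $q=4$ itself. The desired state in Theorem 3.7 is bounded but is not claimed to be continuous, and we do not know whether a smooth one exists.

Lemma 3.2 uses the explicit law (1.3), and the circular flows are two-dimensional. Other constitutive laws and three-dimensional domains are not covered.
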